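# Sharp sensitivity of the balanced estimand for rescue treatment to the cross-world correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

The balanced estimand compares the arms of a trial as if each patient had been rescued exactly as under control. It depends on the unobservable joint law of a patient's disease markers in the two arms, and is therefore reported over a range of values of their correlation. We ask how far the estimand can move when this correlation is only known to be at least $\rho$. We assume a structural model with independent errors, continuous markers and smooth regression functions. As $\rho\to1$, the sharp bounds close in at rate $1-\rho$ or faster if the probability of rescue and the effect of rescue have parallel gradients in the markers, as they do for a single marker. In all other cases the rate is exactly $\sqrt{1-\rho}$. We determine the constant of the square-root term and, for a single marker, that of the linear term. The slow term is caused by rotations of the markers, which dilution factors and exchangeable copulas leave out. The expansions extend to rescue at several visits, where one marker measured repeatedly keeps the linear rate. For continuously monitored Brownian markers with linear effect modification, we obtain closed-form bounds for every $\rho\in[0,1]$.

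*Keywords*: Intercurrent events, Natural direct effect, Post-treatment confounding, Partial identification, Sensitivity analysis, Optimal transport

## 1 Introduction

Patients who deteriorate during a trial are often given rescue medication, usually more often on control than on active treatment. Michiels et al. (2020 [1]) proposed to remove this imbalance by letting each patient's rescue status under control apply in both arms. Their balanced estimand is a natural direct effect (Robins and Greenland, 1992 [2]). It is generally not identified, because the markers that prompt rescue are affected by treatment and also predict the outcome.

Michiels et al. address this with a dilution factor $\rho$. They motivate it, for one normally distributed marker, as the correlation between that marker's values under treatment and under control. They then allow a vector of markers, suggest the range $[0.8,1]$, and find that their estimates hardly change over it.

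Such an analysis follows one curve through the joint laws that have high correlation. We ask what the correlation guarantees by itself. If it is at least $\rho$, how far can the balanced estimand be from its value at perfect correlation?

The answer depends on whether the markers that prompt rescue are also the ones that modify its effect. Under the assumptions of section 2, a single marker gives a distance of order at most $1-\rho$. With two or more markers the order is $\sqrt{1-\rho}$, unless two gradients are parallel everywhere (Theorem 1). In one example the dilution analysis returns a single point, while the sharp bounds at $\rho=0.8$ cover at least 60% of the range obtained with no restriction on the correlation.

We show how to modify the weights of [1] to capture a term of this order. We then allow rescue at several time points (Theorems 2 and 3), an extension that [1] left for future work. All proofs are in appendix A.

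## 2 Setting

### 2.1 Balanced estimand

We observe baseline covariates $C$, a randomised treatment $R\in\{0,1\}$, markers $L\in\mathbb R^d$, a rescue indicator $S$ and an outcome $Y$, in that order. Superscripts denote potential outcomes, so that $Y^{rs}$ is the outcome under treatment $r$ and rescue status $s$. These outcomes have finite means. The balanced estimand is $\mu=E(Y^{1S^0}-Y^0)$.

We assume that each variable is a function of the preceding ones and of its own error, and that the errors are mutually independent. This implies the ignorability and cross-world independence conditions of [1]. We also assume that the probabilities of treatment and of rescue lie strictly between 0 and 1.

The markers are continuous, and we standardise them by writing
$$L^0=Q_0(C,X),\qquad L^1=Q_1(C,Z).$$
Here $Q_r(C,\cdot)$ is a fixed bimeasurable bijection that carries $N(0,I_d)$ to the law of $L$ given $R=r$ and $C$. For one marker, $X$ and $Z$ are normal scores. For normal markers with a common covariance matrix $\Sigma$, we take $Q_r(C,u)=m_r(C)+\Sigma^{1/2}u$. In general the choice of $Q_0$ and $Q_1$ defines what perfect correlation means.

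Suppressing $C$, let
$$p(x)=P(S^0=1\mid X=x),\qquad \tau(z)=E(Y^{11}-Y^{10}\mid Z=z).$$
These are the probability of rescue under control and the effect of rescue under treatment. Both are identified, as is $E(Y^{10}-Y^0)$. Since $Y^{1S^0}=Y^{10}+S^0(Y^{11}-Y^{10})$, independence of the errors gives
$$\mu=E(Y^{10}-Y^0)+E\{p(X)\tau(Z)\}. \tag{1}$$
We assume that $p$ is continuously differentiable with bounded gradient, and that $\tau$ is twice continuously differentiable with bounded first and second derivatives. For normal markers this covers logistic models for $p$, combined with linear or logistic outcome models.

### 2.2 Cross-world correlation

The only unknown in (1) is the coupling of $X$ and $Z$. For a given $\rho\in[0,1]$ we require that
$$\operatorname{corr}(a'X,a'Z\mid C)\ge\rho\qquad\text{for all }a\ne0. \tag{2}$$
For normal markers with a common covariance, this says that every linear combination of the markers has cross-world correlation at least $\rho$.

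Let $\mu^-(\rho)$ and $\mu^+(\rho)$ be the infimum and supremum of $\mu$ over all structural models that reproduce the observed data law and satisfy (2). Let $\mu^\circ$ be the value when $Z=X$. In sections 3 and 6 these quantities refer to a fixed value of $C$. Theorem 2 averages over $C$.

## 3 Identification

### 3.1 Sharp bounds

The bounds involve two constants. We define them for a general function $c(x,z)$, whose gradients in $x$ and $z$ are written $\nabla_1c$ and $\nabla_2c$.

Let $\mathcal S$ be the space of fields $u:\mathbb R^d\to\mathbb R^d$ with $E|u(X)|^2<\infty$ and $E\{u(X)'\nabla\phi(X)\}=0$ for all smooth, compactly supported $\phi$. These divergence-free fields describe small movements of patients that leave the marker distribution unchanged. Put
$$\kappa(c)=\sup\big\{E[\nabla_2c(X,X)'u(X)]:\ u\in\mathcal S,\ E[u(X)u(X)']\preceq I_d\big\}.$$
For $d=1$, put
$$G_c(x,z)=\int_x^z\{\nabla_2c(x,s)-\nabla_2c(s,s)\}\,ds,\qquad \Lambda^\pm(c)=\sup_{x\ne z}\max\Big\{0,\ \frac{\pm G_c(x,z)}{(z-x)^2}\Big\}.$$

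**Theorem 1.** *Under the assumptions of section 2, let $c(x,z)=p(x)\tau(z)$.*

*(a) As $\rho\to1$,*
$$\mu^\pm(\rho)=\mu^\circ\pm\kappa(c)\sqrt{2(1-\rho)}+o(\sqrt{1-\rho}).$$
*Moreover, $\kappa(c)>0$ if and only if $\nabla p(x)$ and $\nabla\tau(x)$ are linearly independent at some point $x$.*

*(b) If $\kappa(c)=0$, then for every $\rho\in[0,1]$,*
$$|\mu^\pm(\rho)-\mu^\circ|\le d\,\|\nabla p\|_\infty\|\nabla\tau\|_\infty(1-\rho). \tag{3}$$
*Unless $p$ or $\tau$ is constant, $\mu^+(\rho)-\mu^-(\rho)$ is at least a positive multiple of $1-\rho$.*

*(c) If $d=1$, then $\mu^\pm(\rho)=\mu^\circ\pm2\Lambda^\pm(c)(1-\rho)+o(1-\rho)$ as $\rho\to1$.*

The width of the identified set is thus zero, of order $1-\rho$, or of order $\sqrt{1-\rho}$. No other rate occurs.

The reason is that (2) allows patients to be displaced by about $\sqrt{1-\rho}$. On a line, those who move up must be offset by others who move down through the same marker values, and the first-order effects cancel. In a plane, patients can circulate. They can move towards a larger effect of rescue where rescue is likely, and return where it is unlikely.

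Circulation is absent whenever $(X,Z)$ and $(Z,X)$ have the same law. In that case
$$\mu-\mu^\circ=-\tfrac12E[\{p(Z)-p(X)\}\{\tau(Z)-\tau(X)\}],$$
so the bound in (3) holds for $|\mu-\mu^\circ|$ in every dimension. This includes all Gaussian copulas with a symmetric cross-correlation matrix. When $\kappa(c)>0$, a sensitivity analysis over such couplings covers a vanishing fraction of the identified set as $\rho\to1$.

The couplings that we use to approach the bounds in (a) are smooth and deterministic, and each moves every patient by $O(\sqrt{1-\rho})$. Suppose that the markers are normal with a common covariance, and that treatment shifts the mean of each. Then (a) is unchanged by the further assumption that every marker moves in the direction of its mean shift in every patient.

### 3.2 Linear effect modification

In the following working model, the constant is explicit and bounds are available at every $\rho$.

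**Proposition 1.** *In the setting of Theorem 1, let $d\ge2$, $p(x)=g(a'x)$ and $\tau(z)=b_0+b'z$. Here $|a|=1$, $b\neq0$, and $g$ is nondecreasing and nonconstant. Let $\vartheta\in[0,\pi]$ be the angle between $a$ and $b$, let $\sigma_p$ be the standard deviation of $p(X)$, and let $\bar g=E\{g'(a'X)\}$. Then*
$$\kappa(c)=|b|\,\sigma_p\sin\vartheta,$$
*and for every $\rho\in[0,1]$,*
$$2\bar g\sin\vartheta\sqrt{1-\rho^2}\ \le\ \frac{\mu^+(\rho)-\mu^-(\rho)}{|b|}\ \le\ 2\sigma_p\sin\vartheta\sqrt{1-\rho^2}+\|g'\|_\infty|\cos\vartheta|(1-\rho). \tag{4}$$

The quantity $\cos\vartheta$ is the within-arm correlation between the index that prompts rescue and the index that modifies its effect. It is therefore identified.

Suppose that rescue in the active arm is logistic in the same index. The dilution model then replaces $P(S^0=1\mid Z)$ by a function $q_\rho(a'Z)$, calibrated to have mean $E\{p(X)\}$. The last term of (1) becomes
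$$b_0E\{p(X)\}+|b|\cos\vartheta\;E\{a'Z\,q_\rho(a'Z)\}.$$
The part of $b$ orthogonal to $a$ has dropped out. At $\vartheta=\pi/2$ the dilution curve is exactly flat, whereas $\kappa(c)$ is at its largest.

## 4 Inverse probability weighting under rotation

The left side of (4) can be reached with the estimator of [1] after one change. Suppose that $L^r\mid C\sim N(m_r(C),\Sigma)$ with $m_r$ linear, and that
$$P(S=1\mid L,R,C)=\operatorname{expit}(\omega_1+\omega_2'C+\omega_3'L+\omega_4R).$$
Take $\omega_\perp$ with $\omega_\perp'\Sigma\omega_3=0$ and $\omega_\perp'\Sigma\omega_\perp=\omega_3'\Sigma\omega_3$. Let $Z$ be the rotation of $X$ through an angle $\eta$ from $\Sigma^{1/2}\omega_3$ towards $\Sigma^{1/2}\omega_\perp$. This coupling satisfies (2) when $\cos\eta\ge\rho$, and it gives
$$\omega_3'\{L^0-m_0(C)\}=(\omega_3\cos\eta+\omega_\perp\sin\eta)'\{L^1-m_1(C)\}.$$
Hence, for some $\lambda_1$ and $\lambda_2$, and without approximation,
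$$P(S^0=1\mid L^1,C)=\operatorname{expit}\{\lambda_1+\lambda_2'C+(\omega_3\cos\eta+\omega_\perp\sin\eta)'L^1\}. \tag{5}$$
The dilution model keeps the cosine in (5) and omits the sine. Model (5) still belongs to the general tilt family in appendix A.2 of [1], so their estimating equations apply. This suggests the following procedure.

1. Estimate $\omega_3$, $\Sigma$ and the vector $\beta$ of interactions between $S$ and $L$ in a linear outcome model for the active arm.
2. Take $\omega_\perp$ proportional to $\beta-\omega_3(\beta'\Sigma\omega_3)/(\omega_3'\Sigma\omega_3)$, scaled as above.
3. Compute the weighted estimator of [1] with $\rho\omega_3$ replaced by $\omega_3\cos\eta+\omega_\perp\sin\eta$, for $|\eta|\le\arccos\rho$.

In the population, the resulting range lies inside the identified set. The right side of (4) limits how much of that set it can miss.

## 5 Rescue at several time points

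### 5.1 Discrete visits

Suppose now that markers $L_k\in\mathbb R^d$ are measured at visits $k=1,\dots,K$. Rescue may start after any measurement and then continues. Let $T\in\{1,\dots,K,\infty\}$ be its starting visit, and let $Y^{1t}$ be the outcome under treatment with rescue started at $t$. The balanced estimand is $\mu=E(Y^{1T^0}-Y^0)$.

Each marker vector, each rescue decision and the outcome again has its own independent error. The hazards of rescue lie strictly between 0 and 1.

Consider the marker paths in the two arms with rescue withheld. We standardise the $k$th measurement of each path as in section 2.1, conditionally on $C$ and that path's own past. This gives innovations $X_k$ under control and $Z_k$ under treatment, and we write $\bar X_k=(X_1,\dots,X_k)$. By independence of the errors, each of $X_k$ and $Z_k$ is $N(0,I_d)$ given
$$\mathcal F_{k-1}=\sigma(C,\bar X_{k-1},\bar Z_{k-1}).$$
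We impose (2) on $(X_k,Z_k)$ conditionally on $\mathcal F_{k-1}$, for every $k$. The bounds $\mu^\pm(\rho)$ and the value $\mu^\circ$ are defined as before.

Suppressing $C$, put
$$\pi_t(\bar x_t)=P(T^0=t\mid\bar X_t=\bar x_t),\qquad\tau_t(\bar z_t)=E(Y^{1t}-Y^{1\infty}\mid\bar Z_t=\bar z_t).$$
Both are identified by the g-formula. We assume that they are smooth in the same sense as $p$ and $\tau$, with derivative bounds uniform in $C$. For independent standard normal vectors $N_j$, define
$$c_k(x,z)=\sum_{t=k}^KE\big\{\pi_t(\bar X_{k-1},x,N_{k+1},\dots,N_t)\,\tau_t(\bar X_{k-1},z,N_{k+1},\dots,N_t)\,\big|\,C,\bar X_{k-1}\big\}.$$

**Theorem 2.** *Under the assumptions of this subsection, the following hold.*

*(a) As $\rho\to1$,*
$$\mu^\pm(\rho)=\mu^\circ\pm\sqrt{2(1-\rho)}\sum_{k=1}^KE\{\kappa(c_k)\}+o(\sqrt{1-\rho}).$$
*The sum is zero if and only if, almost surely, the $d\times d$ matrix $\nabla_1\nabla_2'c_k(x,x)$ is symmetric for all $k$ and $x$. In that case $\mu^\pm(\rho)-\mu^\circ=O(1-\rho)$.*

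*(b) If $d=1$, then as $\rho\to1$,*
$$\mu^\pm(\rho)=\mu^\circ\pm2(1-\rho)\sum_{k=1}^KE\{\Lambda^\pm(c_k)\}+o(1-\rho).$$
*Moreover, for every $\rho\in[0,1]$,*
$$|\mu^\pm(\rho)-\mu^\circ|\le(1-\rho)\sum_{k=1}^KA_kB_k, \tag{6}$$
*where $A_k=\sup\sum_{t\ge k}|\partial\pi_t/\partial x_k|$ and $B_k=\max_{t\ge k}\sup|\partial\tau_t/\partial z_k|$.*

Only rotations among markers measured at the same visit contribute to the square-root term. One marker measured twice therefore behaves differently from two markers measured once. A rotation across visits would make the first innovation under treatment depend on the second innovation under control, which independent errors rule out.

Bound (6) need not deteriorate as visits become more frequent. Let the marker at visit $t$ be $v_t=K^{-1/2}(x_1+\dots+x_t)$, the hazard of rescue $h(v_t)/K$, and the effect of rescue $f_t(v_t)$. Changing one hazard by $\delta$ changes $(\pi_1,\dots,\pi_K)$ by at most $2|\delta|$ in $\ell_1$ norm. Hence $A_k\le2\|h'\|_\infty K^{-1/2}$, and the right side of (6) is at most
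$$2\|h'\|_\infty\max_t\|f_t'\|_\infty(1-\rho),$$
whatever the value of $K$.

### 5.2 Continuous monitoring

A continuous-time analogue can be solved exactly. Let $X$ and $Z$ be standard $d$-dimensional Brownian motions on $[0,1]$ with respect to a common filtration. Write $d\langle X,Z'\rangle_s=\Omega_s\,ds$. The counterpart of (2) is
$$a'\Omega_sa\ge\rho|a|^2\qquad\text{for all }a. \tag{7}$$

The rescue time $T\in[0,1]\cup\{\infty\}$ under control is a given stopping rule. It is based on $X$ and on a time-zero randomiser that is independent of $(X,Z)$. No smoothness is required of this rule. We take the effect of starting rescue at time $t$ to be $b_0(t)+b'Z_t$, for a given bounded function $b_0$ and vector $b\ne0$. The counterpart of (1) is then
$$\mu=\mu_*+E\{\mathbb 1(T\le1)\,b'Z_T\},$$
where $\mu_*$ does not depend on the coupling. By the martingale representation theorem,
$$P(T\le1\mid X)=P(T\le1)+\int_0^1\psi_s'\,dX_s.$$
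Let $\vartheta_s$ be the angle between $\psi_s$ and $b$, and let $\alpha=\arccos\rho$.

**Theorem 3.** *For every $d\ge1$ and $\rho\in[0,1]$, the maximum and minimum of $\mu$ over all such pairs $(X,Z)$ satisfying (7) are*
$$\mu^+(\rho)=\mu_*+|b|\,E\int_0^1|\psi_s|\cos\{\max(\vartheta_s-\alpha,0)\}\,ds,$$
$$\mu^-(\rho)=\mu_*+|b|\,E\int_0^1|\psi_s|\cos\{\min(\vartheta_s+\alpha,\pi)\}\,ds.$$

For example, suppose that the protocol starts rescue when $a'X_t$ first reaches a level $h>0$, where $|a|=1$. Positivity then fails, so $b_0$ and $b$ must come from an outcome model. Here $\psi_s$ is a nonnegative multiple of $a$, so the angle $\vartheta$ is constant. By optional stopping,
$$E\int_0^1|\psi_s|\,ds=E\{\mathbb 1(T\le1)a'X_1\}=hP(T\le1).$$
The width of the bounds is therefore exactly
$$|b|hP(T\le1)\times\begin{cases}1-\rho&\text{if }\vartheta=0,\\ 2\sin\vartheta\sqrt{1-\rho^2}&\text{if }\alpha\le\vartheta\le\pi-\alpha.\end{cases}$$

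## 6 Numerical illustration

We evaluate Proposition 1 with $g=\Phi$, the standard normal distribution function. Then $\bar g=1/(2\sqrt\pi)$, $\sigma_p=1/\sqrt{12}$ and $\|g'\|_\infty=1/\sqrt{2\pi}$. With no restriction on the coupling, the width is $2|b|\bar g$.

Table 1 compares three widths. The first uses the Gaussian copulas $Z=rX+\sqrt{1-r^2}N$ with $r\in[\rho,1]$. The second uses rotations through $|\eta|\le\arccos\rho$ in the plane of $a$ and $b$. The third is the upper bound in (4). The sharp width lies between the last two.

| $\cos\vartheta$ | $\rho$ | Gaussian copula | Rotations | Upper bound |
|---|---|---|---|---|
| 1 | 0.99 | 0.5 | 0.5 | 0.7 |
| 1 | 0.90 | 5.0 | 5.0 | 7.1 |
| 1 | 0.80 | 10.0 | 10.0 | 14.1 |
| 0.7 | 0.99 | 0.35 | 10.1 | 10.8 |
| 0.7 | 0.90 | 3.5 | 31.1 | 36.8 |
| 0.7 | 0.80 | 7.0 | 42.8 | 53.7 |
| 0 | 0.99 | 0 | 14.1 | 14.4 |
| 0 | 0.90 | 0 | 43.6 | 44.6 |
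| 0 | 0.80 | 0 | 60.0 | 61.4 |

*Table 1: Widths as percentages of the unrestricted width, computed from closed-form expressions.*

Even when the two indices have correlation 0.7, the copula analysis at $\rho=0.9$ understates the width by a factor of about nine or more.

These results also help to interpret the insensitivity reported in [1]. In their simulations the effect of rescue is constant, so by (1) the estimand does not depend on the coupling at all. In their diabetes trial, the selected rescue model uses fasting glucose as its only post-baseline marker. A square-root term would arise if interim HbA1c further modified the effect of rescue. However, only 2.6% of the reference arm was rescued, which suggests $\sigma_p\le0.16$ on average and limits the size of that term. We have not reanalysed these data.

## 7 Discussion

We have determined how much a high cross-world correlation says about the balanced estimand. A flat sensitivity curve is not by itself evidence of robustness when there are several markers. One should also examine whether the effect of rescue varies along a direction different from the one that prompts rescue. Theorem 1 uses nothing specific to rescue, so it applies to any natural direct effect with a binary mediator under the same assumptions.

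Sharp bounds that leave the coupling unrestricted were given by Miles et al. (2017 [3]) for confounders with finite support. Levis and Bonvini (2026 [4]) allow arbitrary confounders and obtain closed forms for a binary mediator. Identification in the absence of interactions was studied by Tchetgen Tchetgen and VanderWeele (2014 [5]). Albert and Nelson (2011 [6]), Daniel et al. (2015 [7]) and Hong et al. (2023 [8]) vary a parameter within a Gaussian model for the cross-world dependence. Our bounds retain the correlation restriction of the latter approach without its parametric coupling. To our knowledge, the dichotomy between the two rates and its longitudinal form are new.

Several of our tools are known. The link between measure-preserving maps and divergence-free fields is classical in optimal transport (Brenier, 1991 [9]; Ambrosio et al., 2008 [10]). The potential-function argument of Lemma 2 below is familiar from mechanism design (Rochet, 1987 [11]). First-order sensitivity over Wasserstein balls was developed by Bartl et al. (2021 [12]), under marginal constraints by Sauldubois and Touzi (2024 [13]), and for restricted displacements by Namkoong (2026 [14]). Part (a) of Theorem 1 is an expansion of that type, for displacements that leave the observed data law unchanged. Non-anticipating couplings are studied by Backhoff et al. (2017 [15]), and control of the correlation between Brownian motions by Bion-Nadal and Talay (2019 [16]).

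Our results have limitations. The constants in Theorems 1 and 2 are sharp only in the limit $\rho\to1$, and these theorems do not cover hard thresholds at discrete visits. The linear rate for a repeatedly measured marker relies on independent errors, which excludes unmeasured common causes of successive measurements. Theorem 3 is sharp within the stated Brownian model, and we have not derived it as a limit of the discrete one. Finally, we have studied identification only, and leave inference for the bounds to future work.

## Appendix A: Proofs

### A.1 Couplings close to the identity

Put $\epsilon=2(1-\rho)$ and $\Delta=Z-X$. Restriction (2) is equivalent to $E(\Delta\Delta')\preceq\epsilon I_d$. Let $\Gamma_\epsilon$ be the set of couplings of two $N(0,I_d)$ laws with this property. We write $\varphi$ for the standard normal density, and $L^2$ refers to the normal law.

Call a continuous function $c$ *regular* if $\nabla_2c$ is bounded and continuously differentiable, with bounded derivatives. Write
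$$w(x)=\nabla_2c(x,x),\qquad D(c)=E\{c(X,Z)-c(X,X)\}.$$
By Taylor's theorem, uniformly over $\Gamma_\epsilon$,
$$|D(c)|\le\|\nabla_2c\|_\infty\sqrt{d\epsilon},\qquad D(c)=E\{w(X)'\Delta\}+O(\epsilon). \tag{8}$$
Let $\mathcal S_0\subset\mathcal S$ consist of the smooth, compactly supported fields $u$ with $\operatorname{div}(\varphi u)=0$.

**Lemma 1.** *The space $\mathcal S_0$ is dense in $\mathcal S$. For regular $c$, the following are equivalent: $\kappa(c)=0$; $w$ is a gradient; $\nabla_1\nabla_2'c(x,x)$ is symmetric for all $x$.*

*Proof.* Let $v\in L^2$ be orthogonal to $\mathcal S_0$. For any test function $\phi$, the field $\varphi^{-1}(e_i\partial_j\phi-e_j\partial_i\phi)$ lies in $\mathcal S_0$. Hence $\partial_jv_i=\partial_iv_j$ in the sense of distributions. By Poincaré's lemma, $v=\nabla f$ with $f\in H^1_{\rm loc}$.

Any such gradient in $L^2$ is a limit of gradients of test functions. To see this, first truncate $f$ at $\pm n$, which changes its gradient by $o(1)$ in $L^2$. Next multiply the bounded result by a cutoff $\chi(x/r)$ and let $r\to\infty$. Finally, mollify. Thus $v$ is orthogonal to $\mathcal S$, which proves density.

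The same argument shows that $w$ is orthogonal to $\mathcal S$ exactly when it is a gradient, that is, when its Jacobian is symmetric. Orthogonality to $\mathcal S$ is equivalent to $\kappa(c)=0$, by scaling $u$ and changing its sign. The Jacobian of $w$ is the sum of the mixed derivative matrix and the Hessian of $c$ in $z$, and the Hessian is symmetric. ∎

**Lemma 2.** *If $c$ is regular and $w$ is a gradient, then on $\Gamma_\epsilon$,*
$$|D(c)|\le\tfrac12d\epsilon\,\|\nabla_1\nabla_2'c\|_\infty.$$
*If $d=1$, then $w$ is always a gradient and $D(c)=E\{G_c(X,Z)\}$.*

*Proof.* Let $w=\nabla f$. Since $f$ is Lipschitz and the marginals agree, $E\{f(Z)-f(X)\}=0$. Subtracting this from $D(c)$ and writing $X_s=X+s\Delta$ gives
$$D(c)=E\int_0^1\{\nabla_2c(X,X_s)-\nabla_2c(X_s,X_s)\}'\Delta\,ds.$$
The integrand is at most $s|\Delta|^2\|\nabla_1\nabla_2'c\|_\infty$ in absolute value, and $E|\Delta|^2\le d\epsilon$. For $d=1$ the integral equals $G_c(X,Z)$. ∎

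**Lemma 3.** *Let $c$ be regular. As $\epsilon\to0$:*

*(i) $\epsilon^{-1/2}\sup_{\Gamma_\epsilon}D(c)\to\kappa(c)$;*

*(ii) if $d=1$, then $\epsilon^{-1}\sup_{\Gamma_\epsilon}D(c)\to\Lambda^+(c)$.*

*In each case there are countably many families $(M_{j\epsilon})_{\epsilon>0}$ of bimeasurable bijections, not depending on $c$, with $(X,M_{j\epsilon}X)\in\Gamma_\epsilon$. Along family $j$ the rescaled $D(c)$ has a limit $\ell_j(c)$, and $\sup_j\ell_j(c)$ equals the limit above.*

*Proof of (i).* Take nearly optimal couplings along a sequence $\epsilon\to0$ that attains the limit superior. Put $u_\epsilon(X)=\epsilon^{-1/2}E(\Delta\mid X)$. By Jensen's inequality, $E(u_\epsilon u_\epsilon')\preceq I_d$. A subsequence therefore converges weakly in $L^2$ to some $u$, and $E(uu')\preceq I_d$ by lower semicontinuity.

For every test function $\phi$,
$$0=E\{\phi(Z)-\phi(X)\}=\sqrt\epsilon\,E(u_\epsilon'\nabla\phi)+O(\epsilon).$$
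Hence $u\in\mathcal S$. By (8), the limit superior equals $E(w'u)$, which is at most $\kappa(c)$.

Conversely, by Lemma 1 there are $u_j\in\mathcal S_0$ with $E(u_ju_j')\prec I_d$ that are dense in the set defining $\kappa$. Let $M_{j\epsilon}$ be the flow of $u_j$ at time $\sqrt\epsilon$. It is a diffeomorphism, and it preserves the normal law by Liouville's theorem. Uniformly in $x$,
$$M_{j\epsilon}x=x+\sqrt\epsilon\,u_j(x)+O(\epsilon).$$
The coupling therefore lies in $\Gamma_\epsilon$ for small $\epsilon$. For larger $\epsilon$ we use the identity map instead. By (8), $\ell_j(c)=E(w'u_j)$, and the supremum over $j$ is $\kappa(c)$.

*Proof of (ii).* Lemma 2 gives $D(c)\le\Lambda^+(c)\epsilon$.

For the converse, fix rationals $x\ne z$, and let $J$ be the half-open interval between $\Phi(x)$ and $\Phi(z)$. When $\Phi(X)\in J$, shift it by a small amount $m$ in the direction of $\Phi(x)$, cyclically within $J$. Leave all other values fixed. This defines a measure-preserving bijection.

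A set of probability $m$, lying within $O(m)$ of $x$, is sent to within $O(m)$ of $z$. All other points move by $O(m)$. The function $G_c$ is locally Lipschitz and is bounded by a multiple of the squared distance between its arguments. Therefore
$$E(\Delta^2)=m(z-x)^2+O(m^2),\qquad D(c)=mG_c(x,z)+O(m^2).$$
Take $m=(\epsilon-\epsilon^{3/2})/(z-x)^2$ for small $\epsilon$, and the identity map otherwise. The coupling lies in $\Gamma_\epsilon$, and $D(c)/\epsilon\to G_c(x,z)/(z-x)^2$. These families, together with the identity, give the supremum $\Lambda^+(c)$. ∎

### A.2 Proof of Theorem 1

Every coupling in $\Gamma_\epsilon$ arises from an admissible structural model. Take $(X,Z)$ as the error of $L$. Generate $S$ and $Y$ from their observed conditional laws, using fresh independent errors. By (1), $\mu^\pm(\rho)-\mu^\circ$ are therefore the extremes of $D(c)$ over $\Gamma_\epsilon$.

The function $c=p\tau$ is regular, and $\nabla_1\nabla_2'c(x,x)=\nabla p(x)\nabla\tau(x)'$. This matrix is symmetric exactly when the two gradients are linearly dependent. Parts (a) and (c) now follow from Lemmas 1 and 3, applied to $c$ and $-c$. Bound (3) follows from Lemma 2.

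For the last claim in (b), note that every coupling has $E(\Delta\Delta')\preceq4I_d$. Mixing it with the identity coupling, with weight $(1-\rho)/2$, gives an element of $\Gamma_\epsilon$. The width is thus at least $(1-\rho)/2$ times the unrestricted width. If neither $p$ nor $\tau$ is constant, the latter is positive, because $p(X)$ and $\tau(Z)$ can be coupled either comonotonically or countermonotonically. ∎

### A.3 Proof of Proposition 1

In this subsection subscripts denote coordinates. Choose coordinates with $a=e_1$ and $b=b_1e_1+b_2e_2$, where $b_1=|b|\cos\vartheta$ and $b_2=|b|\sin\vartheta$. Let $\tilde g=g-E\{g(X_1)\}$.

*The constant.* Constant fields and the field $g(x_1)e_1$ are gradients. Hence, for any $u$ in the set defining $\kappa$,
$$E(w'u)=b_2E\{\tilde g(X_1)u_2(X)\}\le b_2\sigma_p.$$
To obtain equality, put $m(x)=\varphi(x)^{-1}\int_x^\infty\tilde g(s)\varphi(s)\,ds$ and
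$$u(x)=\sigma_p^{-1}\big(-x_2m(x_1),\ \tilde g(x_1),\ 0,\dots,0\big)'.$$
Direct differentiation gives $\operatorname{div}(\varphi u)=0$. Also $E(u_2^2)=1$ and $E(u_1u_2)=0$.

Expand $\tilde g=\sum_{k\ge1}g_kH_k$ in orthonormal Hermite polynomials. Then $m=\sum_{k\ge1}g_kH_{k-1}/\sqrt k$, so
$$E(u_1^2)=\sigma_p^{-2}\sum_{k\ge1}g_k^2/k\le1.$$
Thus $u$ is feasible and $\kappa(c)=b_2\sigma_p$.

*Upper bound in (4).* For any coupling in $\Gamma_\epsilon$,
$$\mu-\mu^\circ=b_1E\{g(X_1)\Delta_1\}+b_2E\{\tilde g(X_1)Z_2\}.$$
By Lemma 2, the first expectation equals $E\int_{X_1}^{Z_1}\{g(X_1)-g(s)\}\,ds$. It therefore lies in $[-\|g'\|_\infty(1-\rho),0]$.

The variables $X_2$ and $\tilde g(X_1)/\sigma_p$ are orthonormal, and $E(X_2Z_2)\ge\rho\ge0$. By Bessel's inequality, the second expectation is at most $\sigma_p\sqrt{1-\rho^2}$ in absolute value.

*Lower bound in (4).* Take
$$Z_1=X_1\cos\eta-X_2\sin\eta,\qquad Z_2=X_1\sin\eta+X_2\cos\eta,$$
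and leave the other coordinates fixed. This satisfies (2) for $|\eta|\le\arccos\rho$. Stein's identity gives $E\{g(X_1)b'Z\}=|b|\bar g\cos(\vartheta-\eta)$. Comparing $\eta=\arccos\rho$ with $\eta=-\arccos\rho$ proves the bound. ∎

### A.4 Proof of Theorem 2

*Representation.* Given $C$ and the errors of the markers and the outcome, $T^0=t$ has probability $\pi_t(\bar X_t)$. The contrast $Y^{1t}-Y^{1\infty}$ is a function of $C$, $\bar Z_t$ and later errors, and those errors are independent of $\mathcal F_t$. Hence
$$\mu=E(Y^{1\infty}-Y^0)+\sum_{t=1}^KE\{\pi_t(\bar X_t)\tau_t(\bar Z_t)\}.$$

*Reduction to single visits.* Let $V_k(\bar x_k,\bar z_k)$ be the expectation of $\sum_t\pi_t\tau_t$, given $C$, when both histories are completed with the same vectors $N_{k+1},\dots,N_K$. Then $\mu-\mu^\circ=E\{V_K(\bar X_K,\bar Z_K)-V_0\}$. Since $X_k$ is standard normal given $\mathcal F_{k-1}$,
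$$E\{V_{k-1}(\bar X_{k-1},\bar Z_{k-1})\}=E\{V_k(\bar X_k,(\bar Z_{k-1},X_k))\}.$$
Let $D_k$ denote the functional $D$ under the law of $(X_k,Z_k)$ given $\mathcal F_{k-1}$. This law belongs to $\Gamma_\epsilon$. Let $\tilde c_k$ be defined as $c_k$, but with $\bar Z_{k-1}$ in place of $\bar X_{k-1}$ inside $\tau_t$. Telescoping gives
$$\mu-\mu^\circ=\sum_{k=1}^KE\{D_k(\tilde c_k)\}. \tag{9}$$
For $d=1$ we have $\|\nabla_1\nabla_2\tilde c_k\|_\infty\le A_kB_k$, so Lemma 2 proves (6).

For any $d$, the functions $c_k$ and $\tilde c_k$ are regular, with uniform bounds. The second derivatives of $\tau_t$ are bounded. Hence both $\|\nabla_2(\tilde c_k-c_k)\|_\infty$ and $\|\nabla_1\nabla_2'(\tilde c_k-c_k)\|_\infty$ are at most a constant times $|\bar Z_{k-1}-\bar X_{k-1}|$, whose mean is at most $\sqrt{Kd\epsilon}$.

Apply (8) to $\tilde c_k-c_k$, or Lemma 2 when $d=1$. Uniformly over admissible models, (9) becomes
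$$\mu-\mu^\circ=\sum_{k=1}^KE\{D_k(c_k)\}+\begin{cases}O(\epsilon)&\text{for any }d,\\O(\epsilon^{3/2})&\text{for }d=1.\end{cases} \tag{10}$$
The law of $(C,\bar X_{k-1})$, and hence that of $c_k$, is the same in all these models.

*Upper bounds.* We have $D_k(c_k)\le\sup_{\Gamma_\epsilon}D(c_k)$. The supremum is measurable, since it can be taken over a countable weakly dense subset of $\Gamma_\epsilon$. By (8) it is bounded by a constant times $\sqrt\epsilon$. For $d=1$ it is bounded by a constant times $\epsilon$, by Lemma 2. Lemma 3 and dominated convergence give the upper bounds on $\mu^+(\rho)$ in (a) and (b).

*Sharpness.* Fix $\delta>0$. Let $j_k=j_k(C,\bar X_{k-1})$ be the first index for which $\ell_j(c_k)$ is within $\delta$ of $\sup_j\ell_j(c_k)$. Take independent standard normal $X_k$ and set
$$Z_k=M_{j_k\epsilon}X_k.$$
The conditional version of (2) holds. By (10) and dominated convergence, the rescaled $\mu-\mu^\circ$ has a limit within $K\delta$ of the claimed constant.

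It remains to realise this coupling with independent errors. Use $X_k$ as the error of $L_k$ for histories without earlier rescue. Under control, let $L_k$ be the marker value whose innovation is $X_k$. Under treatment, the past markers determine $\bar Z_{k-1}$. Inverting the earlier bijections one at a time recovers $\bar X_{k-1}$, and hence $j_k$. So the marker value whose innovation is $M_{j_k\epsilon}X_k$ is a function of $C$, its own past and $X_k$.

Generate all remaining variables from their observed conditional laws with fresh errors. Every equation then reproduces the observed conditional law of its variable, so the model is admissible. Letting $\delta\to0$ proves the expansions of $\mu^+(\rho)$. Replacing $c_k$ by $-c_k$ gives those of $\mu^-(\rho)$.

Finally, Lemma 1 characterises when $\sum_kE\{\kappa(c_k)\}=0$. In that case Lemma 2 and (10) give $\mu^\pm(\rho)-\mu^\circ=O(\epsilon)$. ∎

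### A.5 Proof of Theorem 3

Optional stopping, independence of the randomiser and the Itô isometry give, in turn,
$$\mu-\mu_*=E\{\mathbb 1(T\le1)b'Z_1\}=E\{P(T\le1\mid X)\,b'Z_1\}=E\int_0^1\psi_s'\Omega_sb\,ds.$$
The joint quadratic variation of $(X,Z)$ is positive semidefinite, so $\Omega_s$ has operator norm at most 1. With (7), the vector $v=\Omega_sb/|b|$ satisfies $|v|\le1$ and $v'b\ge\rho|b|$.

For $d\ge2$, this set of vectors is the convex hull of the unit vectors within angle $\alpha$ of $b$. Consequently
$$\psi_s'v\le|\psi_s|\cos\{\max(\vartheta_s-\alpha,0)\}. \tag{11}$$
For $d=1$ we have $\Omega_s\in[\rho,1]$ and $\vartheta_s\in\{0,\pi\}$, and (11) holds again. This proves the upper bound.

To attain it for $d\ge2$, let $\Omega_s$ be a rotation that turns $b$ towards $\psi_s$ through the angle $\min(\alpha,\vartheta_s)$ and fixes the orthogonal complement of their plane. If the two vectors are collinear, use a fixed plane containing $b$. This choice is predictable, satisfies (7) and gives equality in (11). By Lévy's characterisation, $Z_t=\int_0^t\Omega_s'\,dX_s$ is a Brownian motion, and it has the required covariation with $X$.

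For $d=1$, take $\Omega_s=1$ when $\psi_sb\ge0$ and $\Omega_s=\rho$ otherwise. Set $dZ_s=\Omega_s\,dX_s+\sqrt{1-\Omega_s^2}\,dW_s$, where $W$ is an independent Brownian motion.

The formula for the minimum follows on replacing $\psi_s$ by $-\psi_s$, which replaces $\vartheta_s$ by $\pi-\vartheta_s$. ∎
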